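# A note on the width required by regularised NTK dynamics in PAC-Bayesian training

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a wide stochastic classifier is trained on a PAC-Bayes bound, the KL penalty keeps it lazy, and Clerico and Guedj showed that its infinite-width limit follows a regularised neural tangent kernel (NTK) flow. We prove that the width $n$ needed for this description to be accurate can be exponential in a power of the sample size $m$. We construct samples in dimension eight on which the limiting flow reaches a vanishing bound, while a network of any width between $m^4$ and $\exp(m^{1/1000})$ keeps a training error of nearly $1/2$ forever. Both statements hold with high probability under the standard Gaussian initialisation, even though the kernel stays within $O(n^{-1/2})$ of its limit at all times. The width at which training starts to succeed can be prescribed up to a factor $m$.

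## 1 Introduction

The description of training by a fixed kernel originates with Jacot et al. (2018), and was developed by Lee et al. (2019) and Chizat et al. (2019). For the square loss its accuracy is well understood. Boix-Adserà and Littwin (2023) obtained tight bounds on the linearisation error that are polynomial in the training time. Mosig García et al. (2025) bounded the distance between the law of a trained network and that of its limit. Plenk et al. (2026) gave conditions under which wide classifiers remain lazy. For a general smooth loss, the estimate of Chizat et al. (2019) rests on Grönwall's inequality and is exponential in time.

Clerico and Guedj (2023) extended the NTK limit to objectives that penalise the distance from the initialisation. Their main example, building on Clerico et al. (2023), is a stochastic classifier trained directly on a PAC-Bayes bound for the misclassification loss, whose average over the weight noise is smooth but not convex. Their theorem concerns a fixed sample and a fixed horizon. Since the penalty confines the parameters for all time, one might hope for a version valid at polynomial width. Even if individual trajectories are unstable, one might expect the random initialisation to average the instability out, so that the limit at least predicts the *law* of the trained network.

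We show that both hopes fail. On the samples built here, the limit succeeds with high probability, and the network fails with high probability up to width $\exp(m^{1/1000})$. The failure occurs while the kernel is essentially constant.

The main difficulty is that the initial output is a random function of order one, towards which the regulariser pulls throughout the training. The flow must be insensitive to this large perturbation, yet respond to an exponentially small error in the kernel. We achieve this through a delayed loss of stability, a phenomenon discovered by Shishkova (1973) and established for analytic slow-fast systems by Neishtadt (1987). The delay survives slow analytic perturbations but is destroyed by tiny abrupt ones (see also Baer et al., 1989). The oscillator that we use is inspired by the neutrally stable states of coupled phase oscillators (Tsang et al., 1991).

Finally, we mention that related separations have been studied in the mean-field parameterisation. Glasgow et al. (2025) discuss how exponentially rare neurons can drive the limiting dynamics, and the preprint arXiv:2612.44103 gives examples where training amplifies finite-width sampling errors. Those works do not concern the lazy regime.

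**Outline.** Section 2 fixes the model, and Section 3 shows that it is lazy at polynomial width. Section 4 contains the lower bound and its construction. Section 5 draws the consequences for PAC-Bayesian training, and Section 6 concludes. The technical proofs are in Appendix A.

## 2 Setting and notation

Inputs lie on the unit sphere of $\mathbb R^8$ and labels in $\{\pm1\}$. We write $\langle\cdot\rangle_s$ for the average over the pairs $(X,Y)$ of a sample $s$ of size $m$. The standard normal density and distribution function are $g$ and $\Phi$.

The activation $\phi$ is odd and Lipschitz. With $\zeta$ standard normal, we set $\psi(t)=\mathbb E\phi(t+\zeta)$ and assume $\mathbb E\psi'(\zeta)\ne0$. Examples are $\tanh$, $\sin$ and the identity. The mean output of the shallow stochastic network is
$$M(x)=\frac1{\sqrt n}\sum_{i=1}^na_i\psi(w_i\cdot x),$$
where the means $\mathfrak m=(a_i,w_i)_{i\le n}$ are initialised as independent standard normals. They follow the gradient flow of
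$$\mathcal C_s=\bar{\mathcal L}_s+\frac\lambda2\|\mathfrak m-\mathfrak m(0)\|^2,\qquad \bar{\mathcal L}_s=\big\langle\Phi(-YM(X)/\sigma)\big\rangle_s,\qquad\lambda=\frac1{\eta\sqrt{8m}},$$
with $\sigma,\eta>0$ fixed. This is the finite-width system to which Clerico and Guedj apply their NTK theorem. In particular, the weight noise has already been replaced by its Gaussian limit, of variance $\sigma^2$.

With $\Theta_n(x,x';t)=\nabla M(x)\cdot\nabla M(x')$ and $M^0=M(\cdot\,;0)$, the chain rule gives
$$\partial_tM(x)=\sigma^{-1}\big\langle Y\,\Theta_n(x,X;t)\,g(M(X)/\sigma)\big\rangle_s-\lambda(M-M^0)(x).\tag{1}$$
By $n=\infty$ we mean their limiting dynamics. There $\Theta_n$ is replaced by $\bar\Theta=\mathbb E\Theta_n(\cdot,\cdot\,;0)$, and $M^0$ is the centred Gaussian process with covariance $\mathbb E[\psi(w\cdot x)\psi(w\cdot x')]$. This is again a gradient flow of $\mathcal C_s$, with $\|\mathfrak m-\mathfrak m(0)\|$ read as the norm of $M-M^0$ in the reproducing kernel Hilbert space of $\bar\Theta$.

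If $c_i$ are the normalised Hermite coefficients of $\psi$, then
$$\bar\Theta(x,x')=\sum_i(i+1)c_i^2(x\cdot x')^i=\Theta_1K(x\cdot x'),\qquad K(1)=1.$$
Each $c_i$ is $2^{-i/2}$ times the corresponding coefficient of $\phi(\sqrt2\,\cdot)$. Hence $K$ is holomorphic in the disc of radius $2$. It is odd and increasing on $[-1,1]$, and $K'(0)>0$.

Constants, including those hidden in $O$ and $\asymp$, may depend on $\phi,\sigma,\eta$ and a confidence level $\delta$, and on nothing else. Asymptotics are for $m\to\infty$.

## 3 The lazy regime at finite width

Let $\Omega=\{x\in\mathbb C^8:|\mathrm{Re}\,x|<2,\ |\mathrm{Im}\,x|<1/100\}$. Outputs and kernels extend holomorphically to $\Omega$ and $\Omega^2$, and $\|\cdot\|$ denotes their supremum norm. Define $E=\sqrt n\,(\Theta_n(0)-\bar\Theta)/\Theta_1$, with $E=0$ for $n=\infty$.

**Proposition 1.** *For each $\delta>0$ there is $R$ such that, for large $m$ and each $n\in[m^4,\infty]$, the following holds with probability at least $1-\delta/2$. For every sample of size $m$,*
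$$\|M^0\|\le R,\qquad\|E\|\le R,\qquad\sup_{t\ge0}\|\Theta_n(t)-\Theta_n(0)\|\le(mn)^{-1/2}.$$

That the kernel moves by less than its initial fluctuation is known for unregularised training (Huang and Yau, 2020). Appendix A.1 proves the version above.

By Grönwall's inequality, the network stays within $Cn^{-1/2}e^{Ct}$ of the limiting flow started from the same $M^0$. So a width of $e^{C\sqrt m}$ always suffices up to the time scale $1/\lambda\asymp\sqrt m$ of the regulariser. We now show that only the power of $m$ in this exponent can be improved.

## 4 The lower bound

**Theorem 1.** *Fix $\delta\in(0,1/2)$. For all large $m$ and every $n_*\in[m^4,\exp(m^{1/1000})]$, there is a sample $s$ of size $m$ with the following properties.*

*(a) For each $n\ge mn_*$, including $n=\infty$, with probability at least $1-\delta$,*
$$\mathcal C_s(t)\le m^{-1/40}\qquad\text{for all }t\ge\sqrt m.$$

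*(b) For each $n\in[m^4,n_*]$, with probability at least $1-\delta$,*
$$\bar{\mathcal L}_s(t)\ge\tfrac12-\delta\qquad\text{for all }t\ge0.$$

### 4.1 The sample

We first describe the mechanism informally. Pairs of nearby points with opposite labels (*dipoles*) make the output steep. Short arcs of light points (*rails*) then push the decision boundary along. Its positions on three of the rails oscillate around a reference path, which slowly turns from attracting to repelling. In the limit, they get so close to this path in the attracting phase that they have no time to leave it.

At the turning point, the boundary jumps along a fourth rail, which lies in an orthogonal subspace. The limiting kernel does not transmit this jump, but the finite-width kernel does. A final *gate* lets the boundary through only if it is still on the reference path. Almost half of the sample lies behind the gate.

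**Scales and geometry.** Set
$$N=m^{1/600},\quad T=N^4,\quad\epsilon=N^{-40},\quad\gamma=N^{-60},\quad S=N^{280},\quad t_1=N^{-130},\quad r=N^{-3/2}.$$
Fix a large constant $d\ge10$. Let $\kappa=(1+d)^{-1/2}$, $\kappa_1=\kappa_2=\kappa$ and $\kappa_0=\kappa_3=1$. Choose unit vectors $e_0,\dots,e_7$ with
$$K(e_0\cdot e_1)=K(e_0\cdot e_2)=\kappa,\qquad K(e_1\cdot e_2)=\kappa^2,$$
and all other pairs orthogonal. For large $d$ this is possible, as the Gram matrix is close to the identity. Define the meridians
$$x_j(\alpha)=e_j\cos\alpha+e_6\sin\alpha\quad(j=0,1,2,4),\qquad x_j(\alpha)=e_j\cos\alpha+e_7\sin\alpha\quad(j=3,5).$$
We call these two orthogonal groups blocks A and B.

**Dipoles.** For $j=4,5$, include $\omega m=\lfloor\delta m/8\rfloor$ copies of each of $(x_j(\gamma),+1)$ and $(x_j(-\gamma),-1)$. Put
$$S_\pm=S\omega\,(1\pm K(\cos2\gamma)),\qquad D(\alpha)=\frac{2K(\sin\gamma\sin\alpha)}{1-K(\cos2\gamma)},\qquad\beta=D'(0).$$
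Then $S_+\asymp N^{280}$, $S_-\asymp N^{160}$, $\beta\asymp1/\gamma$ and $D(\alpha)=\beta\sin\alpha\,(1+O(\gamma^2))$.

Let $G(b)=\int_0^b1/g$, so that $G(b)\asymp1/(bg(b))$ for $b\ge1$. Define $\bar b(t)$ by $G(\bar b(t))=S_-t$. On $[t_1,2T]$ we have $\bar b\asymp\sqrt{\log N}$ and $\dot{\bar b}\asymp1/(t\bar b)$. Set
$$b_*=\bar b(T),\qquad B=\beta b_*,\qquad L_t=\frac{\bar\rho\,b_*^2}{\bar b(t)}\int_{t_1}^t\frac{\mathrm dt'}{\bar b(t')},\qquad L=L_T,$$
with $\bar\rho$ chosen so that $\dot L_T=1$. Then
$$L\asymp T,\qquad\bar\rho-1=L\,\dot{\bar b}(T)/b_*=O(b_*^{-2}),\qquad B\epsilon\asymp N^{20}\sqrt{\log N}.$$
For $j\le3$, the *position* of $x_j(\alpha)$ is $\xi=\alpha/(\epsilon\kappa_j)-L$.

**Reference path.** Let
$$\chi=\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac{\cos\theta}{2d}\Big)\frac{\cos^2\theta}{4+2\cos\theta}\,\mathrm d\theta>0,$$
$$\theta_-=-N^{0.9},\qquad\theta_+=\sqrt{N\log n_*/\chi}=O(N^{0.8}),\qquad\theta_g=\theta_++200.$$
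Take a smooth $\varpi:\mathbb R\to[0,1]$ with $|\varpi'|,|\varpi''|\le1/10$, equal to $1$ on $[\theta_--2,\theta_++2]$ and to $0$ outside $[\theta_--100,\theta_++100]$. Define
$$\bar z_1=\tfrac12\varpi\sin\theta+z_g,\qquad\bar z_2=-\tfrac12\varpi\cos\theta+z_g,\qquad z_g(\theta)=2d\int_{-\infty}^\theta\Big(1-\frac{|t-\theta_g|}r\Big)_+\mathrm dt,$$
$$q_j=\bar z_j',\qquad v(\theta)=\exp\Big(\frac{\theta\,\varpi(\theta)}{2N}(\sin\theta-\cos\theta)\Big)=1+o(1).$$

**Rails.** Since $q_j\ge-0.55$, we can define functions of the position by
$$\rho_0=\bar\rho-1+v\Big(1-\frac{q_1+q_2}d\Big),\qquad\rho_j^\circ\big(\theta+\bar z_j(\theta)\big)=\frac{v(\theta)q_j(\theta)}d\quad(j=1,2).\tag{2}$$
For $j=1,2$ let $\rho_j=\rho_j^\circ+N^{-2}\varsigma(\cdot-\theta_g)$. Here $\varsigma$ is the odd piecewise linear function through $(0,0)$, $(r,1)$, $(1,1)$ and $(2,0)$, vanishing beyond $2$.

The functions $\rho_0,\rho_1,\rho_2$ are bounded by $3$ in absolute value. Their derivatives are $O(1/r)$ within $O(r)$ of $\theta_g$, and $O(1)$ elsewhere. Near $\theta_g$ they form the gate: $\rho_1$ and $\rho_2$ have a pulse of height $2+o(1)$, and $\rho_0(\theta_g)=-3+o(1)$.

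Let $\xi_*=\int_{-\infty}^0(1/v-1)=O(N^{0.8})$. Set $\rho_3=\bar\rho$ on $(-\infty,\xi_*)$ and $\rho_3=1/\epsilon$ on $[\xi_*,\infty)$.

To *lay* a density $\rho>0$ on meridian $j$ means to include the point $x_j(\alpha)$ for each $|\alpha|\le1/N$ such that
$$\mathcal N(\alpha)=\frac{mB^2\epsilon}{S\kappa_j}\int_0^\alpha\rho\Big(\frac{\alpha'}{\epsilon\kappa_j}-L\Big)\mathrm d\alpha'\in\mathbb Z.$$
For $j=0,1,2$, lay $4+\rho_j$ with label $-1$ and the constant $4$ with label $+1$. For $j=3$, lay $\rho_3$ with label $-1$. These four rails use at most $mN^{-160}$ points.

**Targets.** Let $x^-$ and $x^+$ be the points of meridian $0$ at positions $\theta_g+2$ and $\theta_g+4$. Include $\omega^-m=\lfloor(1-\delta)m/2\rfloor$ copies of $(x^-,-1)$. Complete the sample with $\omega^+m$ copies of $(x^+,+1)$, so that $\omega^+=1/2-o(1)$.

### 4.2 Proof of Theorem 1

For finite $n$, consider
$$\Xi=\frac{E(e_2,e_3)}\kappa-E(e_0,e_3)=\frac1{\Theta_1\sqrt n}\sum_i\Big(\frac{\psi(w_i\cdot e_2)}\kappa-\psi(w_i\cdot e_0)\Big)\psi(w_i\cdot e_3),$$
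with the weights taken at time $0$. The summands are i.i.d. and centred, and their variance is positive because $\kappa<1$. By the central limit theorem, after enlarging $R$, we have $|\Xi|\ge1/R$ with probability at least $1-\delta/2$. We work on this event and that of Proposition 1. The rest of the argument is deterministic.

Put $u=M/\sigma$, and from now on measure time in units of $S\sigma^2/\Theta_1$. Then (1) becomes
$$\partial_tu(x)=S\big\langle YK(x\cdot X)g(u(X))\big\rangle_s-\mu(u-u^0)(x)+\mathcal E(x;t),\qquad\mu\asymp N^{-20},\tag{3}$$
where, uniformly on $\Omega$,
$$\mathcal E(x;t)=n^{-1/2}\Big(S\big\langle YE(x,X)g(u(X))\big\rangle_s+O(1)\Big)=O(N^{-900}).\tag{4}$$
We rely on two results, proved in Appendices A.2 and A.3.

**Proposition 2.** *From time $t_1$, the function $u$ has a unique zero on each of the rails $j=0,1,2$, at position $\xi_j$, at least until $\theta:=\xi_0$ reaches $\theta_g+1$. During this period (i) and (ii) hold.*

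*(i) We have $\xi_j\le-N/2$ up to time $T-N$, and $\xi_j(T-N)=-N+O(N^{-2})$. For $|t-T|\le N$,*
$$\dot\theta=1-\bar\rho+\sum_{k=0}^2\rho_k(\xi_k)+O(N^{-3}),\qquad\dot\xi_j-\dot\theta=d\,\rho_j(\xi_j)+O(N^{-3})\quad(j=1,2).\tag{5}$$

*(ii) There is $\nu(t)\asymp1$ such that, whenever $t\ge T-N$ and $|\theta|\le2N$,*
$$\dot\theta=\nu\sum_{k=0}^2\rho_k(\xi_k)+o(1),\qquad\dot\xi_j-\dot\theta=\nu d\,\rho_j(\xi_j)+O(N^{-4})\quad\text{if }|\xi_j-\theta|\le1.\tag{6}$$

*(iii) If $\theta$ reaches $\theta_g+1$ before time $T+N/2$, then $\mathcal C_s(T+N)\le N^{-15}$. If it never reaches $\theta_g+1$, then $\bar{\mathcal L}_s\ge1/2-\delta$ for all $t\ge0$, and $u(x^-)\ge cB\epsilon$ for all $t\ge t_1$.*

Let $z_j=\xi_j-\theta-\bar z_j(\theta)$ be the deviation from the reference path. By (2), $z=0$ and $\dot\theta=v(\theta)$ solve (5) once the errors and the $\varsigma$ terms are removed. Hence, for $|t-T|\le N$, $\theta\le\theta_g-4$ and $|z|\le1$,
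$$\dot\theta=v(\theta)+O(|z|+N^{-3}),\qquad|\dot z|=O(|z|+N^{-3}).\tag{7}$$
Also $\rho_1,\rho_2\ge-1/d$ everywhere. So $\dot\theta\ge c>0$ whenever $t\ge T-N$ and $-2N\le\theta\le\theta_g-r$, whatever the value of $z$.

**Proposition 3.** *The position $\theta$ reaches $\theta_+$ at a time $T+O(N^{0.8})$. At that time $|z|=O(N^{-2})$ if $n\ge mn_*$, and $|z|\ge c/N$ if $n\le n_*$.*

*Proof of (a).* Follow the motion from $\theta_+$ to $\theta_g+1$. As long as $|z|\le cr$, (5) gives $\dot\theta\ge1/2$ and $|\dot z|\le\ell(\theta)|z|+O(N^{-2})$. The factor $\ell$ is $O(1/r)$ on an interval of length $O(r)$ and $O(1)$ elsewhere, so its integral is bounded. Grönwall's inequality gives $|z|=O(N^{-2})=o(r)$ throughout.

Thus $\theta$ reaches $\theta_g+1$ before $T+N/2$, and $\mathcal C_s(T+N)\le N^{-15}=m^{-1/40}$. In the original units this time is $O(N^{284})\le\sqrt m$, and $\mathcal C_s$ is non-increasing.

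*Proof of (b).* By (7), we still have $|z|\ge c_1/N$ when $\theta=\theta_g-4$, where $\bar z=0$. Choose $j$ such that $y=\xi_j-\theta$ satisfies $|y|\ge c_1/N$ at that time.

The position $\theta$ reaches $\theta_g-r$ after a further time $O(1)$. Meanwhile, (6) gives $\dot y\ge-CN^{-2}$ if $0<y\le1$. If $-1\le y<0$, then $\rho_j(\xi_j)\le0$ and $\dot y\le CN^{-4}$. So $|y|\ge c_1/(2N)$ on arrival.

From then on $\theta\ge\theta_g-r$. While $\theta\le\theta_g$, at any time with $|y|=c_1/(2N)\gg r$ we have $\rho_j(\xi_j)=N^{-2}\operatorname{sign}y$, so $|y|$ increases by (6). Hence $\xi_j$ stays outside the pulse of $\rho_j$. At $\theta=\theta_g$ we would therefore have
$$\sum_k\rho_k(\xi_k)\le-3+\frac1d+2+o(1)<-\frac12,$$
and so $\dot\theta<0$. Thus $\theta$ never reaches $\theta_g$, and Proposition 2(iii) concludes the proof. ∎

## 5 An application to PAC-Bayesian training

The PAC-Bayes bound optimised by Clerico and Guedj equals $\mathcal C_s+O(m^{-1/2})$ at any fixed confidence level. On our samples, their limit predicts a final value $O(m^{-1/40})$, while the network never gets below $1/2-\delta$. The constant $1/2$ is the largest possible. Indeed, for every sample and width, the symmetry of $M^0$ gives $\mathbb E\,\mathcal C_s(t)\le\mathbb E\,\mathcal C_s(0)=1/2$.

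The theorem also limits convergence in distribution. Here time is in the original units.

**Corollary 1.** *On the sample of Theorem 1, for $m^4\le n\le n_*$ and $t\ge\sqrt m$, the laws of $M(x^-;t)$ at width $n$ and at infinite width are at Kolmogorov distance at least $1-2\delta$.*

*Proof.* In case (a), $\omega^-\Phi(M(x^-)/\sigma)\le m^{-1/40}$, so $M(x^-)<0$. In case (b), $M(x^-)>0$ by Proposition 2(iii). ∎

In particular, no bound on this distance of the form $\mathrm{poly}(m,t,1/\lambda)\,n^{-c}$ holds uniformly over samples.

## 6 Conclusion

For PAC-Bayesian training with the misclassification loss, polynomial width makes the kernel nearly constant for all time. Yet the worst-case width at which the regularised NTK flow describes the outcome at time $\sqrt m$ is $\exp(m^{\Theta(1)})$.

The result has three limitations. The exponent $1/1000$ is not optimised and is far from the upper exponent $1/2$. The activation is odd, which makes the two blocks decouple exactly in the limit. Finally, the sample is designed, with repeated and very close points. We do not know whether the same separation occurs for i.i.d. samples or for well-conditioned Gram matrices.

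## A Appendix

### A.1 Proof of Proposition 1

The function $\psi(z)=\int\phi(t)g(t-z)\,\mathrm dt$ is entire, with $|\psi(z)|\le C(1+|\mathrm{Re}\,z|)e^{(\mathrm{Im}\,z)^2/2}$. By Cauchy's estimate, its first three derivatives obey the same bound with $e^{(\mathrm{Im}\,z)^2}$.

For $\mathsf w=(a,w)$ put $f_x(\mathsf w)=a\psi(w\cdot x)$ and $k_{x,x'}=\nabla f_x\cdot\nabla f_{x'}$. For standard normal $\mathsf w$, the three random holomorphic functions
$$f_x,\qquad k_{x,x'}-\mathbb Ek_{x,x'},\qquad\nabla k_{x,x'}\cdot\nabla f_{x''}$$
are centred, the first and last because they are odd in $a$. Their $L^2$ norms over $2\Omega$, $(2\Omega)^2$ and $(2\Omega)^3$ have finite second moments. By Markov's inequality and the mean value property, their sums over the $n$ initial neurons are at most $R\sqrt n$ in supremum norm, with probability close to one for large $R$. This gives the first two claims. For $n=\infty$, apply the same argument to the Gaussian element with the covariance of $f$.

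With probability $1-o(1)$ we also have $|\mathsf w_i(0)|\le2\sqrt{\log n}$ for all $i$. On $|\mathsf w|\le3\sqrt{\log n}$ and $x\in\Omega$, the derivatives of $f_x$ up to order three are at most $n^{0.01}$. Duhamel's formula reads
$$\mathsf w_i(t)-\mathsf w_i(0)=\frac1{\sigma\sqrt n}\int_0^te^{-\lambda(t-t')}\big\langle Yg(M(X;t')/\sigma)\nabla f_X(\mathsf w_i(t'))\big\rangle_s\mathrm dt'.$$
It shows first that the displacement is $O(n^{-0.49}/\lambda)=o(1)$. It then shows that the displacement equals
$$n^{-1/2}\langle c_t(X,Y)\nabla f_X(\mathsf w_i(0))\rangle_s+O(n^{-0.98}\lambda^{-2}),$$
where $c_t=O(1/\lambda)$ does not depend on $i$. By Taylor's formula,
$$(\Theta_n(t)-\Theta_n(0))(x,x')=n^{-3/2}\Big\langle c_t\sum_i(\nabla k_{x,x'}\cdot\nabla f_X)(\mathsf w_i(0))\Big\rangle_s+O(n^{-0.96}\lambda^{-2})=O(mn^{-0.96}).$$
For $n\ge m^4$ this is $o((mn)^{-1/2})$. ∎

### A.2 Proof of Proposition 2

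We treat the two blocks together. Let $u_j=u\circ x_j$ for $j\le3$, with the supremum norm on $\mathbb D=\{|\alpha|<1/200\}$. Let $p\pm b$ be the values of $u$ at the two dipole points of the block. Their initial values satisfy $p^0=O(1)$ and $b^0=O(\gamma)$.

Put $H=g(b)e^{-p^2/2}\cosh(bp)$. Since $K$ is odd, (3) gives
$$\begin{aligned}\dot b&=S_-H-\mu(b-b^0)+R_b,\\ \dot p&=-S_+H\tanh(bp)-\mu(p-p^0)+R_p,\\ \dot u_j&=S_-HD+\mathcal F_j-\mu(u_j-u_j^0)+\mathcal E\circ x_j.\end{aligned}\tag{8}$$
Here $\mathcal F_j$ is the contribution of the rails and targets of the same block. Let $F$ and $F_{\rm tg}$ be the sums of $(S/m)g(u(x))$ over its rail points and its target points, with $F_{\rm tg}=0$ in block B. Then
$$\|\mathcal F_j\|\le C(F+F_{\rm tg}),\qquad|R_b|\le C\gamma\big(F/N+\epsilon TF_{\rm tg}+\|\mathcal E\|\big),\qquad|R_p|\le\|\mathcal E\|.$$
The blocks interact only through $\mathcal E$. Below, provisional bounds are removed by continuity once they have been strictly improved.

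**Step 1: the interval $[0,t_1]$.** Counting points gives $F\le N^{120}$, so $\int_0^{t_1}F\le N^{-10}$. Let $u^\pm=u(x^\pm)$ and
$$\tilde b=\int_0^tS_-H,\qquad I=\int_0^tF_{\rm tg},\qquad\Pi=\int_0^tS\big(\omega^+g(u^+)-\omega^-g(u^-)\big).$$
Assume provisionally that $\tilde b,I\le N$ and $\Pi\ge-1$. Writing $x^\pm=x_0(\alpha^\pm)$, we get
$$b=\tilde b+O(\gamma),\qquad u^\pm=u^0(x^\pm)+\tilde bD(\alpha^\pm)+\Pi+O(N^{-10}).$$
Since $D(\alpha^\pm)>0$ and $D(\alpha^+)/D(\alpha^-)=1+O(1/T)$, it follows that
$$u^-\ge\Pi-C,\qquad|u^+-u^-|\le C(1+|u^-|)/T.$$

If $u^-\le\sqrt N$, then $g(u^+)/g(u^-)=1+o(1)$, so $\dot\Pi\ge cF_{\rm tg}$. Otherwise $F_{\rm tg}\le e^{-N/4}$. Hence $\Pi\ge cI-o(1)$, and so $I=O(\sqrt N)$. In both cases $\Phi(u^-)+\Phi(-u^+)\ge1-o(1)$, which gives $\bar{\mathcal L}_s\ge1/2-\delta$ on $[0,t_1]$.

Next, $\partial_t|p|\le-S_+H\tanh(b|p|)+C\mu$. The first term can be positive only while $\tilde b=O(\gamma)$. It then multiplies $|p|$ by at most $\exp(O(\gamma^2S_+/S_-))=O(1)$. So $p=O(1)$, and $\tilde b$ reaches $2$ in time $O(1/S_-)$.

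While $\tilde b$ goes from $1$ to $2$, the same inequality contracts $|p|$ by $\exp(-cS_+/S_-)$. Afterwards $|p|\le N^{-100}$ and $\partial_tG(\tilde b)=S_-(1+O(\gamma N))$. This improves all the provisional bounds. At time $t_1$ we obtain
$$G(b)=S_-t_1(1+O(N^{-30})),\qquad\|u_j-bD\|=O(\sqrt N).\tag{9}$$

**Step 2: bounds for $t\ge t_1$.** Assume provisionally that $\|u_j-bD\|\le BN^{-19}$, $b\ge\sqrt{\log N}$ and $g(b)\ge N^{-190}$. Then $u_j'\asymp B$ on each rail, and $u_j$ has a unique zero $\alpha_j=\epsilon\kappa_j(L+\xi_j)$ there.

We follow block A while $\theta\le\theta_g+1$, and block B while $\xi_3\le\xi_*-1/N$. Under these conditions $F=O(B\epsilon)$, $u^\pm\ge cB\epsilon$ and $F_{\rm tg}\le e^{-N^2}$.

By (8), $\partial_t(u_j-bD)=-\mu(u_j-bD)+O(B\epsilon)$. Therefore
$$\|u_j-bD\|=O(BN^{-20}).\tag{10}$$
The bound $|p|\le N^{-100}$ persists, because $S_+g(b)\ge cN^{90}$. Also
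$$\dot b=S_-g(b)(1+O(N^{-100}))-\mu b(1+o(1)).$$
This is negative when $g(b)=N^{-190}$ and positive when $g(b)\ge N^{-170}$. So the provisional bounds hold, with no restriction on the time.

For $t\le2T$, we have $\partial_tG(b)=S_-(1+O(N^{-100}))-O(\mu b^2G(b))$. With (9), this gives $G(b)=S_-t(1+O(N^{-15}))$, and thus
$$b/\bar b=1+O(N^{-15}),\qquad g(b)/g(\bar b)=1+O(N^{-15}).\tag{11}$$
Moreover $b(t)\ge b(T-N)$ for all $t\ge T-N$, since $\dot b>0$ at that level.

**Step 3: motion of the zeros.** Along rail $k$, the summand in $\mathcal F_j$ has bounded variation. Replacing the sum by an integral therefore costs $O(S/m)$. Let $\iota_k$ be the inverse of $u_k/B$. Substituting $y=u_k(\alpha')$ and discarding $|y|>N$, we obtain, up to this error,
$$\mathcal F_j(\alpha)=-\sum_k\frac{B\epsilon}{\kappa_k}\int_{-N}^Ng(y)\,K\big(x_j(\alpha)\cdot x_k(\iota_k(\tfrac yB))\big)\,\iota_k'(\tfrac yB)\,\rho_k\Big(\xi_k+\frac{\iota_k(y/B)-\iota_k(0)}{\epsilon\kappa_k}\Big)\mathrm dy.\tag{12}$$
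Differentiating $u_j(\alpha_j)=0$ gives
$$\dot\xi_j=-\frac{S_-HD(\alpha_j)+\mathcal F_j(\alpha_j)+\mu u_j^0(\alpha_j)+\mathcal E(x_j(\alpha_j))}{\epsilon\kappa_j\,u_j'(\alpha_j)}.\tag{13}$$

Let $J_{jk}=K(e_j\cdot e_k)/(\kappa_j\kappa_k)$. Within each block, all its entries are $1$ except $J_{11}=J_{22}=1+d$. By (10), $\alpha_j=O(N^{-20})$ and $u_j'=\beta b(1+O(N^{-20}))$ near $\alpha_j$. The densities appearing in (12) are $O(1/r)$-Lipschitz. Hence, with $\nu=b_*^2/b^2$ and $h=S_-g(b)/b$,
$$\dot\xi_j=\nu\sum_kJ_{jk}\rho_k(\xi_k)-h(L+\xi_j)+O\big(N^{-18}(1+h|L+\xi_j|)\big).\tag{14}$$

By (9), $L+\xi_j(t_1)=O(N^{-19})$. While all positions are below $-N/2$, the sum in (14) equals $\bar\rho$. Then (11) gives
$$\partial_t[\bar b\,(L+\xi_j)]=\bar\rho\, b_*^2/\bar b+O\big(N^{-15}(\bar b+T\dot{\bar b})\big),$$
so $L+\xi_j=L_t+O(N^{-11})$.

For $|t-T|\le N$ we have
$$\dot L_t=1+O(N^{-3}),\qquad\nu=1+O(N^{-3}),\qquad hL=\bar\rho-1+O(N^{-3}).$$
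For all $t\ge T-N$ we have $h=O(1/(T\log N))$. With (14), these prove (i) and (ii). They also show that $\xi_3$ reaches $\xi_*-1/N$ at a time $t_2=T+\xi_*+O(1/N)$.

**Step 4: the jump in block B.** For $t_2\le t\le T+N$, let $I=\int_{t_2}^tF$. Assume provisionally that $I\le2B/N$ and $|b-b_*|\le1/N$. Then $|p|\le N^{-100}$ and $S_-H=O(1/(Tb_*))$. From (8) we get $|b-b_*|=O(b_*N^{-2})$, $\|u_3-B\sin\|=O(B/N)$, and
$$u_3(\alpha)=B\alpha-I+O(BN^{-3})\qquad(|\alpha|\le3/N).$$
If $I\ge B/N+B/N^2$, then $u_3\le-B/(2N^2)$ on the whole rail and $F\le e^{-N}$. Thus $I\le(1+o(1))B/N$, and the provisional bounds hold.

By (13),
$$\dot\alpha_3=(1+o(1))F/B+O\big(\alpha_3/(Tb_*^2)+\mu/B\big).$$
While $\alpha_3\le1/N$ we have $F\ge cB\epsilon$, and $F\ge cB$ once $\xi_3\ge\xi_*$. So $\alpha_3$ reaches $1/N$ at a time $t_3=t_2+O(1/N)$. Writing $F_B$ for this block's $F$, we conclude that
$$\int_{t_2}^{t_3}F_B=(1+o(1))\frac BN,\qquad\int_{[T-N,T+N]\setminus[t_2,t_3]}F_B=o\Big(\frac BN\Big).\tag{15}$$

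**Step 5: proof of (iii).** If $\theta$ never reaches $\theta_g+1$, the claims follow from Step 1 and the bound $u^-\ge cB\epsilon$ of Step 2.

Suppose that it gets there at a time $t_4\le T+N/2$, and let $I=\int_{t_4}^tS\omega^-g(u^-)$. While $t\le t_4+5$, $\theta\le\theta_g+3$ and $I\le NB\epsilon$, the point $x^+$ is negligible. The point $x^-$ changes $u_j$ by $O(I)$ and $b$ by $O(\gamma I)$, so (10) and (11) persist. Now (13) gives $\dot\theta\ge\frac12+\dot I/(2B\epsilon)$. Hence $\theta$ reaches $\theta_g+3$ by time $t_4+4$, with $I\le4B\epsilon$.

At that moment both targets are classified correctly with margin $cB\epsilon$. The dipoles and rails contribute $O(N^{-160})$ to the loss. Along a gradient flow, the squared displacement is at most the elapsed time multiplied by $\mathcal C_s(0)\le1$. So the penalty is $O(\mu T)=O(N^{-16})$, and $\mathcal C_s\le N^{-15}$ from then on. ∎

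### A.3 Proof of Proposition 3

Before the support of $\varpi$, (5) gives $\dot z=O(N^{-3})$. With (7), this yields $z=O(N^{-2})$ until $\theta=\theta_-$. From now on $\theta\in[\theta_-,\theta_+]$, where $q_1=\frac12\cos\theta$ and $q_2=\frac12\sin\theta$. We use $\theta$ as the independent variable, denote its derivative by a prime, and put $\tau=\theta/N$.

**Step 1: the linearised motion.** Without its error terms, (5) reads
$$z_j'=\frac{d\,\rho_j(\theta+\bar z_j+z_j)}{1-\bar\rho+\rho_0(\theta)+\sum_{k=1}^2\rho_k(\theta+\bar z_k+z_k)}-q_j.$$
By (2) the right side vanishes at $z=0$. Since $v'/v=\tau(q_1+q_2)+O(1/N)$, its Jacobian there is $A(\theta,\tau)+O(1/N)$, where
$$A_{jk}(\theta,\tau)=\Big(\delta_{jk}-\frac{q_j}d\Big)\frac{q_k'+\tau q_k(q_1+q_2)}{1+q_k}.$$
As $q_1'=-q_2$ and $q_2'=q_1$, the mean of $\operatorname{tr}A$ over a period is exactly $2\chi\tau$.

At $\tau=0$, the substitution $z_j=(1+q_j)\tilde z_j$ turns $z'=Az$ into
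$$\tilde z_j'=-\frac{q_j}{d(1+q_j)}\sum_kq_k'\tilde z_k.$$
Its monodromy matrix is
$$\mathrm{Id}+\frac{c_0}d\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(d^{-2}),\qquad c_0=\int_0^{2\pi}\frac{q_1^2}{1+q_1}>0.$$
We fix $d$ so large that its eigenvalues are not real.

For small $|\tau|$, the Floquet multipliers are then a non-real conjugate pair of modulus $e^{2\pi\chi\tau}$. A left Floquet eigenvector gives a smooth complex row vector $l(\theta,\tau)$, periodic in $\theta$, with
$$\partial_\theta l+lA=\varrho(\tau)\,l,\qquad\mathrm{Re}\,\varrho(\tau)=\chi\tau,\qquad|lz|\asymp|z|\quad(z\in\mathbb R^2).\tag{16}$$

**Step 2: a slow-fast form with exponentially small error.** Suppose that $|z|\le1/N$. We first show that (12) then holds up to $O(e^{-2N})$, by the contour argument for the trapezoidal rule (Trefethen and Weideman, 2014).

Near $\alpha_k$, each counting function $\mathcal N$ is holomorphic, with derivative of order $N^{400}\log N$. In the variable $\mathcal N$, take the rectangle of half-height $N$ whose vertical sides pass through the half-integers closest to $\mathcal N(\alpha_k\pm2N/B)$. The summand is holomorphic and bounded on it. It is $O(e^{-N^2})$ on the vertical sides and at the rail points outside. Integrate it against $\cot(\pi\mathcal N)/(2i)$, and use $\cot(\pi\mathcal N)=\mp i+O(e^{-2\pi N})$ on the horizontal sides. By the residue theorem, the sum and the integral differ by $\mathrm{poly}(N)e^{-2\pi N}$. The same applies to the rails' contribution to $R_b$, which is (12) with $x_4(\gamma)$ in place of $x_j(\alpha)$.

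Now introduce the fast and slow variables of block A,
$$P=(z,p),\qquad V=\Big(\frac\theta{4N^{0.9}},\ N^2b_*(b-b_*),\ \big(N^2(u_j/B-\sin)\big)_{j\le2}\Big).$$
They take values in $\mathbb C^3$ and $\mathbb C^2\times H^\infty(\mathbb D)^3$, with maximum norms. By (10) and (11), $\|V\|\le1/4$ along the trajectory.

In the present range, $\rho_k(\xi)=\tilde\rho_k(\xi,\xi/N)$, with $\tilde\rho_k$ $2\pi$-periodic in its first argument. It is bounded and holomorphic on a fixed strip times the unit disc. For instance, for $j=1,2$,
$$\tilde\rho_j(\xi,\tau)=\frac{q_j(\vartheta)}d\exp\Big(\Big(\tau+\frac{\vartheta-\xi}N\Big)\frac{\sin\vartheta-\cos\vartheta}2\Big),\qquad\vartheta+\bar z_j(\vartheta)=\xi.$$

In (8), (12) and (13), substitute $\xi_j=\theta+\bar z_j(\theta)+z_j$. Then $\theta$ occurs non-periodically only in $\alpha_j$ and in the second argument of $\tilde\rho_k$. In those places, and in $\tau$, express $\theta$ through the first coordinate of $V$. Leaving aside $\mathcal E$ and the exponentially small terms, we get a vector field in the independent variables $(\theta,P,V)$. It is periodic in $\theta$, real on real arguments, and holomorphic on $|P|<2/N$, $\|V\|<1$.

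On this domain, the inverse $\iota_k$ depends holomorphically on $V$. For $|y|\le N$ we have
$$\iota_k(y/B)=O(N^{-2}),\qquad\iota_k'(y/B)=1+O(N^{-2}),\qquad H=g(b_*)(1+O(b_*^2N^{-2})).$$
Hence the field satisfies (5) with errors $O(N^{-2})$. It also satisfies $\dot V=O(N^{-0.9})$ and $\Lambda^{-1}\dot p=-p+O(N^{-2})$, where $\Lambda=S_+b_*g(b_*)\asymp N^{116}$.

Divide by $\dot\theta=v+O(1/N)$, and set $\Gamma=\mathrm{diag}(1,1,\Lambda^{-1})$ and $\mathsf A(\theta,\tau)=\mathrm{diag}(A,-1/v)$. The true trajectory then obeys
$$\begin{aligned}\Gamma P'&=\mathsf A(\theta,\tau)P+f_P(\theta,P,V)+\mathcal E_P+O(e^{-N}),\\ V'&=f_V(\theta,P,V)+\mathcal E_V+O(e^{-N}).\end{aligned}\tag{17}$$
The functions $f_P=O(N^{-2})$ and $f_V=O(N^{-0.9})$ are periodic and holomorphic as above. They contain the effect of the random function $u^0$. By Cauchy's estimate, $D_Pf_P=O(1/N)$ and $D_Pf_V=O(N^{0.1})$ on $|P|\le1/N$.

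The terms $\mathcal E_P$ and $\mathcal E_V$ come from $\mathcal E$. Put $\mathfrak e=\|\mathcal E\|/(B\epsilon)$. By (8) and (13), both are $O(\mathfrak e)$. The $p$-component of $\mathcal E_P$ is $o(\mathfrak e)$, since $\Lambda\gg B\epsilon$. Its $z_2$-component is
$$-\frac1{B\epsilon}\Big(\frac{\mathcal E(e_2)}\kappa-(1+q_2(\theta))\,\mathcal E(e_0)\Big)+o(\mathfrak e).\tag{18}$$

**Step 3: an almost invariant graph.** We adapt Neishtadt's iteration. The operator $\mathcal D=\Gamma\partial_\theta-\mathsf A(\theta,0)$ has a bounded inverse on continuous periodic functions, uniformly in $N$. For the $z$-components this holds because $1$ is not a multiplier. For the $p$-component, $(\Lambda^{-1}\partial_\theta+1)^{-1}$ has norm $1$.

Let $\tilde f=(\mathsf A(\theta,\tau)-\mathsf A(\theta,0))P+f_P$, whose Lipschitz constant in $P$ is $o(1)$. Define functions of $(\theta,V)$ by $Z_0=0$ and
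$$\mathcal DZ_{i+1}=\tilde f(\theta,Z_i,V)-\Gamma\,D_VZ_i\,f_V(\theta,Z_i,V).$$
Let $\Delta=C_1N^{-0.9}$, and let $d_i$ be the supremum of $|Z_{i+1}-Z_i|$ over $\|V\|<1-i\Delta$. Then $d_0=O(N^{-2})$.

Suppose that the previous $d_i$ have halved at each step, so that the iterates are bounded by $2d_0$. Cauchy's estimate in $V$ gives, on $\|V\|<1-i\Delta$,
$$|\mathcal D(Z_{i+1}-Z_i)|\le C\Big(o(1)+\frac{N^{-0.9}}\Delta+\frac{N^{-2}N^{0.1}}\Delta\Big)d_{i-1}.$$
For $C_1$ large this implies $d_i\le d_{i-1}/2$. Stopping at $i=\lfloor1/(2\Delta)\rfloor$, we obtain a periodic $Z=O(N^{-2})$, real for real $V$, such that on $\|V\|<1/2$
$$\Gamma\big(\partial_\theta Z+D_VZ\,f_V(\theta,Z,V)\big)=\mathsf AZ+f_P(\theta,Z,V)+O(e^{-cN^{0.9}}).$$
Moreover $D_VZ=O(N^{-2})$ on $\|V\|\le1/4$.

Let $U=(U_z,U_p)=P-Z(\theta,V)$. While $|z|\le1/N$, (17) yields
$$\Gamma U'=\mathsf AU+\mathcal E_P+O\big(|U|/N+N^{-2}\mathfrak e+e^{-cN^{0.9}}\big).\tag{19}$$
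Set $W_\pm=|lU_z|\pm\Lambda^{-1}|U_p|$ and $\mathfrak f=\mathfrak e+e^{-cN^{0.9}}$. The damping $-U_p/v$ absorbs the terms $O(|U_p|/N)$, so (16) gives
$$W_+'\le\frac{\chi\theta+C}NW_++C\mathfrak f,\qquad W_-'\ge\frac{\chi\theta-C}NW_--C\mathfrak f.\tag{20}$$

**Step 4: the finite-width error.** Consider the bracket in (4).

- Each dipole contributes $O(Sg(b)(\gamma+b|p|))=O(B/T)$, because its labels are opposite and $E$ is Lipschitz along meridians.
- The rails and targets of block A contribute $O(B\epsilon)$.
- Rail $3$ contributes $-F_B\,(E(x,e_3)+O(1/N))$.

Over a time $O(N)$, the first two contributions integrate to $o(B/N)$. Put $\mathfrak d=n^{-1/2}/(N\epsilon)=N^{39}n^{-1/2}$. By (15), $\int\mathfrak e=O(\mathfrak d)$, the part of this integral outside $[t_2,t_3]$ is $o(\mathfrak d)$, and
$$\frac1{B\epsilon}\int_{t_2}^{t_3}\mathcal E(x;t)\,\mathrm dt=-\mathfrak d\,\big(E(x,e_3)+o(1)\big).\tag{21}$$

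**Step 5: conclusion.** For $\theta\le1$, the first inequality in (20) gives
$$W_+(\theta)\le CN^{-2}e^{\chi(\theta^2-\theta_-^2)/(2N)}+C\int_{\theta_-}^\theta\mathfrak f.\tag{22}$$
In particular $z=O(N^{-2})$ there. By (7) and the definition of $\xi_*$, the position $\theta$ passes $0$ at time $T+\xi_*+O(1/N)$. So $\theta=O(1/N)$ during $[t_2,t_3]$, and $\theta_+$ is reached at a time $T+O(N^{0.8})$. Recall that
$$e^{\chi\theta_+^2/(2N)}=\sqrt{n_*}\le e^{N^{0.6}/2}.$$

*If $n\ge mn_*$*, then on $[1,\theta_+]$ the bounds (20) and (22) give
$$W_+\le C\sqrt{n_*}\,(e^{-cN^{0.8}}+\mathfrak d)=o(N^{-2}).$$
Hence $z=O(N^{-2})$ up to $\theta_+$.

*If $n\le n_*$*, then $e^{-cN^{0.8}}=o(\mathfrak d)$. By (22), $W_+=o(\mathfrak d)$ at $t_2$ and $W_+=O(\mathfrak d)$ on $[t_2,t_3]$. Integrating the $p$-component of (19) over this window gives $\Lambda^{-1}|U_p(t_3)|+\int|U_p|=o(\mathfrak d)$. Integrating the $z_2$-component, with (18), (21) and $q_2(0)=0$, gives
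$$U_{z_2}(t_3)=\mathfrak d\,(\Xi+o(1)).$$
Since $|\Xi|\ge1/R$, we have $W_-\ge c\,\mathfrak d$ at $t_3$.

If $|z|$ stayed below $1/N$, the second inequality in (20) would give
$$W_-(\theta_+)\ge c\sqrt{n_*}\,(\mathfrak d-o(\mathfrak d))\ge cN^{39},$$
which is impossible. So there is a last $\theta_1\in[1,\theta_+]$ with $|z(\theta_1)|\ge1/N$. On $[\theta_1,\theta_+]$ we have $z'=Az+O(N^{-2})$, so $|lz|'\ge-CN^{-2}$ by (16). Therefore
$$|z(\theta_+)|\ge c/N-O(N^{-1.2})\ge c'/N.\qquad∎$$
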